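\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ER}{\mathrm{ER}}
\allowdisplaybreaks

\title{\bf Learning-augmented combinatorial auctions\\
with single-bidder revenue guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider truthful auctions that use predictions to extract a large part of the agents' values as revenue. For a single item, Caragiannis and Kalantzis characterized the achievable guarantees by a condition that comes from the case of one bidder. We prove that the same condition governs combinatorial auctions with arbitrary valuations, and every other environment in which agents can be denied service. Give each agent $i$ a revenue target $R_i(t)$ that is convex in $\ln t$. Then every environment has a truthful-in-expectation auction with revenue at least $\max_a\sum_iR_i(v_i(a))$, the maximum being over all outcomes $a$, if and only if $\int_0^\infty R_i(t)t^{-2}\ud t\leq 1$ for each $i$. Nothing is lost in passing from one bidder and one item to the general case, even when the seller has production costs. In particular, one predicted number per agent suffices to extract, on every outcome, the total value discounted by a polylogarithmic function of each agent's own prediction error. Without convexity, a $1/e$ fraction of the targets is achievable, and more than $1-1/e$ is not. We also characterize, up to a universal constant, all achievable symmetric monotone targets, which covers the case of a single prediction for the whole market. Our auctions maximize a product of values. Auctions built on affine maximizers lose a logarithmic factor.
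\end{abstract}

\section{Introduction}
We study revenue maximization in {\em combinatorial auctions} within the framework of {\em learning-augmented algorithms}~\citep{MV20}. A seller has to choose an outcome, such as a partition of items among agents. Each agent has a private value for each outcome and will misreport her values if this helps her. The seller has no statistical information about the agents. She only has predictions, which may be wrong, and would like her revenue to degrade slowly with their error.

For a single item, \citet{CK24} determined what randomized truthful auctions can achieve. They characterized both the trade-off between consistency and robustness and the possible dependence of revenue on the prediction error. Their two characterizations can be read as one. Let $R(t)$ be the revenue required when the highest value is $t$. A non-decreasing requirement can be met exactly when
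\begin{align}\label{eq:I}
I(R):=\int_0^\infty\frac{R(t)}{t^2}\ud t\leq 1,
\end{align}
and the obstruction is already present with a single bidder. They asked what happens in more general single-parameter environments, and when social welfare matters too.

One would expect the answer to be worse when valuations have many parameters. The proof of (\ref{eq:I}) rests on the lemma of \citet{M81}, which, as \citet{BPS23} point out, does not extend to that setting. The usual substitute is the VCG auction with reserve prices or entry fees. But VCG is drawn to outcomes of high welfare, and these need not be outcomes whose welfare can be collected. An outcome in which many agents have their predicted values may lose to one in which a few agents have large and unpredictable values. With one parameter per agent, the seller can ignore the excess part of a large bid. With many parameters she cannot, because the agent would then hide her values for the outcomes she likes less.

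In this paper, we show that for a large class of requirements the answer is not worse at all. A single bidder who wants a single item is the hardest case.

\subsection{Our contribution}
Our model allows any finite set of outcomes, any non-negative valuations, and any monotone production costs. We only assume that the seller can deny service to an agent.

Our main result (Theorem~\ref{thm:lift}) takes one revenue curve $R_i$ per agent, each satisfying (\ref{eq:I}). If the curves are convex in $\ln t$, we construct a truthful auction whose expected profit is at least
\begin{align*}
\sum_{i\in S}R_i(v_i(a))-(\mbox{cost of serving $S$ with outcome $a$})
\end{align*}
for every outcome $a$ and every set $S$ of agents. Since (\ref{eq:I}) is necessary, this is an exact characterization. For arbitrary curves, the same holds with $R_i/e$ in place of $R_i$.

As an example, suppose that the seller has one number $\widehat u_i$ per agent. Let $\eta_i(a)$ be the multiplicative error of $\widehat u_i$ as a prediction of $v_i(a)$. In every combinatorial auction, we obtain revenue at least
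\begin{align}\label{eq:example}
\max_a\ \sum_i\frac{3}{\pi\,(9+\ln^2\eta_i(a))}\cdot v_i(a),
\end{align}
and the constant $3/\pi$ cannot be increased even for one bidder and one item. The bound does not involve the number of agents, the number of items, or the range of values. The seller does not need to know which allocation the predictions describe, and that allocation need not be efficient. A badly predicted agent affects only her own term.

Our second result (Theorem~\ref{thm:sym}) concerns targets that are symmetric and monotone in the agents' values, but not necessarily sums. We characterize those that are achievable in all environments by a one-dimensional integral, up to a constant factor. As a corollary, we determine what can be done with a single prediction of the optimal welfare.

Finally, we prove three limits (Section~\ref{sec:limits}). The factor $1/e$ for arbitrary curves cannot be raised above $1-1/e$. Affine maximizers with arbitrary entry fees lose a factor of $\Omega(\ln n)$ with $n$ agents. Monotone targets that are neither sums nor symmetric can lose an unbounded factor.

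\subsection{Related work}
\citet{XL22} introduced single-item revenue maximization with predictions and studied deterministic auctions. The paper by \citet{CK24} is our starting point. \citet{LWZ24} obtain perfect consistency and constant robustness, the latter against the benchmarks of competitive auctions, in symmetric single-parameter environments. Their error-tolerant auctions take a bound on the largest error as input. See also the recent work of \citet{SSPS26} on price predictions.

For multi-parameter environments, the closest work is by \citet{BPS23}, who use side information to raise VCG payments. Earlier, \citet{LS05} and \citet{MV08} obtained logarithmic approximations to welfare benchmarks in combinatorial auctions, using random reserves and entry fees. These auctions choose the outcome by maximizing an affine function of the bids, and Theorem~\ref{thm:affine} shows that no such auction has our guarantee. Profit maximization with production costs was studied for single-parameter agents by \citet{FGHK02}. \citet{CGL14} characterized the monotone benchmarks achievable for digital goods, in the competitive framework of \citet{GHKSW06}.

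We use several known ideas. Our auction builds on the partial allocation mechanism of \citet{CGG13}, which divides goods without money by maximizing a product of values and withholding part of each share. We add payments, the option to drop agents, and production costs, in a way that makes the profit a derivative of the objective. Integrating over a random price level is familiar from logarithmic revenue approximations~\citep{LS05,BBM08}. In Section~\ref{sec:sym}, we use the consensus estimates of \citet{GH03} with the cross-checking of \citet{HH13}. Our impossibility results use equal-revenue distributions, as in~\citep{GHKSW06}.

\section{Preliminaries}\label{sec:prelim}
An {\em environment} has a set $N$ of $n$ agents and a finite set $A$ of outcomes. Agent $i$ has a private {\em valuation} $v_i:A\rightarrow[0,\infty)$ from some known set. The seller chooses an outcome $a$ and a set $S\subseteq N$ of agents to {\em serve}. Agent $i$ obtains value $v_i(a)$ if $i\in S$, and zero otherwise. The seller pays a known {\em cost} $C(a,S)$, which is non-decreasing in $S$ and satisfies $C(a,\emptyset)=0$. The environment is {\em cost-free} if $C=0$. We write $\OPT=\max_a\sum_iv_i(a)$.

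In a combinatorial auction, an outcome is an allocation of the items, and an agent who is not served does not receive her bundle. The {\em digital goods} environment is cost-free and has a single outcome, for which each agent can have any non-negative value.

An {\em auction} receives a valuation from each agent as her bid. It returns a random pair $(a,S)$ and non-negative payments; we assume that it is measurable. As in~\citep{CK24}, agents maximize expected value minus expected payment. An auction is {\em dominant-strategy incentive-compatible} (DSIC) if, for any bids of the others, a truthful bid maximizes an agent's expected utility and makes it non-negative. {\em Revenue} is the expected total payment, and {\em profit} is revenue minus expected cost. Expectations are over the auction's own randomness unless we say otherwise.

For $0<s<T\leq\infty$, the {\em equal-revenue distribution} $\ER[s,T]$ is supported on $[s,T]$ and has $\Pr[t\geq z]=s/z$ there. It has density $s/t^2$ and, for finite $T$, an atom of $s/T$ at $T$ and mean $s(1+\ln(T/s))$. The next lemma is the form of Myerson's Lemma given by \citet[Lemma 2]{CK24}. We need it only for impossibility results.

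\begin{lemma}\label{lem:myerson}
Let $0<s<T<\infty$. Let $x:[s,T]\rightarrow[0,1]$ and $p:[s,T]\rightarrow\mathbb{R}$ be such that $u(t):=t\,x(t)-p(t)\geq\max\{0,t\,x(z)-p(z)\}$ for all $t,z\in[s,T]$. Then
\begin{align*}
\frac{p(T)}{T}+\int_s^T\frac{p(t)}{t^2}\ud t=x(T)-\frac{u(s)}{s}.
\end{align*}
In particular, $\E[p(t)]\leq s\cdot x(T)$ for $t\sim\ER[s,T]$.
\end{lemma}

\begin{proof}
The function $u$ is a maximum of affine functions with slopes in $[0,1]$. So it is Lipschitz, and $u'=x$ almost everywhere. Hence $(u(t)/t)'=p(t)/t^2$ almost everywhere. Integrate and add $p(T)/T$.
\end{proof}

If $p\geq0$ and the hypothesis holds for all $T$, we also get $\E[p(t)]\leq s$ for $t\sim\ER[s,\infty]$.

A {\em curve} is a non-decreasing function $R:[0,\infty)\rightarrow[0,\infty)$ with $R(0)=0$. It is {\em log-scale convex} if $y\mapsto R(e^y)$ is convex. For such a curve, each doubling of the value adds at least as much to the target as the previous doubling. Two families of curves play a special role:
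\begin{align*}
\sigma_p(t)=p\cdot\one[t\geq p]\qquad\mbox{and}\qquad \ell_c(t)=c\cdot\max\{0,\ln(t/c)\},
\end{align*}
for $p,c\in(0,\infty)$. Notice that $I(\sigma_p)=I(\ell_c)=1$. We set $\sigma_\infty=\ell_\infty=0$ and $\ln0=-\infty$.

\begin{lemma}\label{lem:mix}
Let $R$ be a curve with $I(R)\leq1$.
\begin{enumerate}
\item[(a)] There is a random $p\in(0,\infty]$ with $\E[\sigma_p(t)]\geq R(t)$ for all $t$. If $R(b)=0$, then $p\geq b$ almost surely.
\item[(b)] If $R$ is log-scale convex, there is a random $c\in(0,\infty]$ with $\E[\ell_c(t)]=R(t)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $I(R)$ is finite, $R(t)\rightarrow0$ as $t\rightarrow0$.

For (a), let $\bar R\geq R$ be the right-continuous version of $R$ and define $\mu(\mathrm{d}p)=\mathrm{d}\bar R(p)/p$ on $(0,\infty)$. Then $\bar R=\int\sigma_p\,\mu(\mathrm{d}p)$. Applying $I$ to both sides shows that $\mu$ has total mass $I(R)\leq1$. Put the remaining mass at $\infty$. If $R(b)=0$, then $\mu$ has no mass below $b$.

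For (b), the function $G(y)=R(e^y)$ is convex and non-decreasing and tends to $0$ at $-\infty$. So its right derivative $G'$ is non-decreasing and also tends to $0$ at $-\infty$. Therefore
\begin{align*}
R(e^y)=\int\max\{0,y-z\}\ud G'(z)=\int\ell_{e^z}(e^y)\,e^{-z}\ud G'(z).
\end{align*}
Give $c=e^z$ the measure $e^{-z}\ud G'(z)$. As before, its total mass is $I(R)$, and the rest goes to $\infty$.
\end{proof}

\section{Lifting single-bidder guarantees}\label{sec:lift}
We say that the curves $R_1,\dots,R_n$ are {\em attainable} in an environment if some DSIC auction has profit at least
\begin{align*}
\max_{a\in A,\,S\subseteq N}\left\{\sum_{i\in S}R_i(v_i(a))-C(a,S)\right\}
\end{align*}
on every valuation profile. In a cost-free environment, this asks for revenue at least $\max_a\sum_iR_i(v_i(a))$. This section proves our main result.

\begin{theorem}\label{thm:lift}
Log-scale convex curves $R_1,\dots,R_n$ are attainable in every environment if and only if $I(R_i)\leq1$ for every $i$. For arbitrary curves, this condition is still necessary, and it implies that $R_1/e,\dots,R_n/e$ are attainable in every environment.
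\end{theorem}

The two directions are proved in Sections~\ref{subsec:if} and~\ref{subsec:only-if}. Section~\ref{subsec:appl} translates the theorem into guarantees for auctions with predictions.

\subsection{Proving the ``if'' part of Theorem~\ref{thm:lift}}\label{subsec:if}
We first define the {\em product auction}. Its parameters are {\em weights} $c_1,\dots,c_n\in(0,\infty]$ and a {\em scale} $\lambda\geq1$. Agents of infinite weight are never served and pay nothing. For an outcome $a$ and a set $S$ of agents of finite weight, define the {\em score}
\begin{align*}
\Psi(a,S)=\sum_{j\in S}c_j\ln\frac{v_j(a)}{\lambda c_j}-\frac{C(a,S)}{\lambda}.
\end{align*}
Let $\Phi$ be the maximum score, and let $\Phi_{-i}$ be the maximum score among pairs with $i\notin S$. Both are non-negative, because the empty set has score zero. For $i\in S$, let $\Psi_{-i}(a,S)$ be the expression for $\Psi(a,S)$ with the term $j=i$ omitted from the sum and the cost term unchanged. Neither $\Phi_{-i}$ nor $\Psi_{-i}(a,S)$ depends on $v_i$.

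The auction computes these quantities from the bids and proceeds as follows.
\begin{enumerate}
\item Select a pair $(a,S)$ of maximum score, breaking ties by a fixed order.
\item Implement $a$, and serve each agent $i\in S$ independently with probability
\begin{align*}
q_i=\exp\left(\frac{\Psi_{-i}(a,S)-\Phi_{-i}}{c_i}\right).
\end{align*}
\item Charge agent $i$ the amount $\lambda c_i/q_i$ if she is served, and nothing otherwise.
\end{enumerate}
The selected score is finite, so $q_i>0$. Since costs are monotone, $\Psi_{-i}(a,S)\leq\Psi(a,S\setminus\{i\})\leq\Phi_{-i}$, so $q_i\leq1$. Notice that every selected agent pays exactly $\lambda c_i$ in expectation. The harm that she causes to the others affects only her probability of service and her price when served.

\begin{lemma}\label{lem:dsic}
For any weights and any scale, the product auction is DSIC.
\end{lemma}

\begin{proof}
Fix an agent $i$ of finite weight and the bids of the others. Compute $\Psi$ and $\Phi$ from these bids and the true valuation $v_i$. Suppose that some bid of agent $i$ leads to a pair $(a,S)$ with $i\in S$. The probability $q_i$ depends on her bid only through this pair. Her utility is therefore
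\begin{align}\label{eq:utility}
q_i\,v_i(a)-\lambda c_i=\lambda c_i\left(\exp\left(\frac{\Psi(a,S)-\Phi_{-i}}{c_i}\right)-1\right)\leq\lambda c_i\left(\exp\left(\frac{\Phi-\Phi_{-i}}{c_i}\right)-1\right).
\end{align}
The right-hand side is non-negative, since $\Phi\geq\Phi_{-i}$. Hence it also bounds the zero utility of a bid that leaves her unselected.

A truthful bid achieves this bound. If it leads to $i\in S$, then $\Psi(a,S)=\Phi$ and (\ref{eq:utility}) is an equality. If it leads to $i\notin S$, then $\Phi=\Phi_{-i}$ and the bound is zero.
\end{proof}

In particular, a truthful agent who is served never pays more than her value. At a fixed scale, the profit can be small or even negative. The next lemma shows that the right random scale recovers the entire score.

\begin{lemma}\label{lem:profit}
Fix the weights and draw $\lambda\sim\ER[1,\infty]$. On every valuation profile, the product auction has profit at least
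\begin{align*}
\max_{a\in A,\,S\subseteq N}\left\{\sum_{i\in S}\ell_{c_i}(v_i(a))-C(a,S)\right\}.
\end{align*}
\end{lemma}

\begin{proof}
Fix the profile. Write $\Psi_\lambda(a,S)$ and $\Phi(\lambda)$ to show the dependence on the scale, and let $(a_\lambda,S_\lambda)$ be the selected pair. The served agents form a subset of $S_\lambda$, so the profit at scale $\lambda$ is at least
\begin{align*}
P(\lambda):=\lambda\sum_{i\in S_\lambda}c_i-C(a_\lambda,S_\lambda).
\end{align*}
On the other hand, every pair of finite score satisfies
\begin{align}\label{eq:derivative}
\frac{\mathrm{d}}{\mathrm{d}\lambda}\Psi_\lambda(a,S)=-\frac{1}{\lambda^2}\left(\lambda\sum_{i\in S}c_i-C(a,S)\right).
\end{align}
The function $\Phi$ is a maximum of finitely many smooth functions, so it is locally Lipschitz. Let $\lambda>1$ be a point at which it is differentiable. The function $z\mapsto\Phi(z)-\Psi_z(a_\lambda,S_\lambda)$ is non-negative and vanishes at $z=\lambda$, so its derivative there is zero. By (\ref{eq:derivative}), we get $\Phi'(\lambda)=-P(\lambda)/\lambda^2$.

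Once $\lambda$ exceeds all ratios $v_i(a)/c_i$, every non-empty set has negative score and $\Phi(\lambda)=0$. The scale has density $1/\lambda^2$, and so the profit is at least
\begin{align*}
\int_1^\infty\frac{P(\lambda)}{\lambda^2}\ud\lambda=-\int_1^\infty\Phi'(\lambda)\ud\lambda=\Phi(1).
\end{align*}
Finally, take any $a$ and $S\subseteq N$, and let $S'=\{i\in S:v_i(a)>c_i\}$. Since $C(a,S')\leq C(a,S)$, we have $\Phi(1)\geq\Psi_1(a,S')\geq\sum_{i\in S}\ell_{c_i}(v_i(a))-C(a,S)$.
\end{proof}

We can now complete the construction. Given log-scale convex curves with $I(R_i)\leq1$, draw each weight $c_i$ as in Lemma~\ref{lem:mix}(b). Independently draw $\lambda\sim\ER[1,\infty]$, and run the product auction. The parameters do not depend on the bids, so the auction is DSIC by Lemma~\ref{lem:dsic}. By Lemma~\ref{lem:profit}, for every pair $(a,S)$, its profit is at least
\begin{align*}
\sum_{i\in S}\E[\ell_{c_i}(v_i(a))]-C(a,S)=\sum_{i\in S}R_i(v_i(a))-C(a,S).
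\end{align*}
For an arbitrary curve $R_i$, draw $p_i$ as in Lemma~\ref{lem:mix}(a) and set $c_i=p_i/e$. We have $\ell_{p/e}(t)\geq p/e$ whenever $t\geq p$. Hence $\E[\ell_{c_i}(t)]\geq\E[\sigma_{p_i}(t)]/e\geq R_i(t)/e$, and the same argument applies.

\subsection{Proving the ``only if'' part of Theorem~\ref{thm:lift}}\label{subsec:only-if}
This direction is the single-bidder argument of \citet{CK24}. Suppose that the curves are attainable for digital goods. Let agent $i$ have value $t$ and let all other agents have value zero. The others pay nothing, so the expected payment of agent $i$ satisfies $p(t)\geq R_i(t)$. By Lemma~\ref{lem:myerson},
\begin{align}\label{eq:necessary}
\int_s^T\frac{R_i(t)}{t^2}\ud t\leq1-\frac{u(s)}{s}\leq1
\end{align}
for all $0<s<T<\infty$. Thus $I(R_i)\leq1$, which proves Theorem~\ref{thm:lift}.

\subsection{Applications of Theorem~\ref{thm:lift}}\label{subsec:appl}
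For simplicity, we state the applications for cost-free environments. The seller has a prediction $\widehat u_i>0$ for each agent. Its error on outcome $a$ is
\begin{align*}
\eta_i(a)=\max\{v_i(a)/\widehat u_i,\ \widehat u_i/v_i(a)\}.
\end{align*}
For a function $\rho:[1,\infty)\rightarrow[0,1]$, an auction is {\em $\rho$-robust} if its revenue is always at least $\max_a\sum_i\rho(\eta_i(a))\cdot v_i(a)$, where terms with $v_i(a)=0$ are zero. For a single item and equal predictions, this implies the robustness requirement of \citet{CK24}. The next corollary also gives the exact trade-off with social welfare.

\begin{corollary}\label{cor:error}
Let $\alpha\in[0,1)$. Suppose that $r(y)=\rho(e^{|y|})$ is twice differentiable and $r+2r'+r''\geq0$. Every cost-free environment has a $\rho$-robust DSIC auction with expected welfare at least $\alpha\cdot\OPT$ if and only if
\begin{align*}
\alpha+2\int_1^\infty\frac{\rho(z)}{z}\ud z\leq1.
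\end{align*}
\end{corollary}

\begin{proof}
Define $R_i(0)=0$ and $R_i(\widehat u_ie^y)=\widehat u_ie^yr(y)$. The second derivative in $y$ is $\widehat u_ie^y(r+2r'+r'')\geq0$, and the function tends to $0$ as $y\rightarrow-\infty$. So $R_i$ is a log-scale convex curve, with $I(R_i)=\int r(y)\ud y=2\int_1^\infty\rho(z)z^{-1}\ud z$.

If the condition holds, run VCG with probability $\alpha$. Otherwise, run the auction of Theorem~\ref{thm:lift} for the curves $R_i/(1-\alpha)$. Conversely, in the setting of Section~\ref{subsec:only-if}, the welfare guarantee gives $x(z)\geq\alpha$ for all $z>0$. Hence $u(s)\geq s\,x(z)-p(z)\geq(s-z)\alpha$ for all $z\in(0,s)$. So $u(s)/s\geq\alpha$, and (\ref{eq:necessary}) yields $I(R_i)\leq1-\alpha$.
\end{proof}

For example, let $\epsilon\in(0,1]$ and
\begin{align*}
\rho(\eta)=\frac{K_\epsilon}{(9+\ln^2\eta)^{(1+\epsilon)/2}},\qquad\mbox{where}\quad\frac{1}{K_\epsilon}=\int_{-\infty}^\infty\frac{\mathrm{d}y}{(9+y^2)^{(1+\epsilon)/2}}\leq\frac4\epsilon.
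\end{align*}
Here $r'/r=-(1+\epsilon)y/(9+y^2)\geq-1/3$ and $r''/r\geq-(1+\epsilon)/(9+y^2)\geq-2/9$. So $r+2r'+r''\geq r/9$, and the condition holds with equality for $\alpha=0$. The case $\epsilon=1$ has $K_1=3/\pi$ and gives (\ref{eq:example}).

The guarantees of \citet{CK24} for a bounded range $[1,H]$ correspond to curves that are not log-scale convex. They carry over with the factor $1/e$. For an outcome $a$, let $N_a=\{i:v_i(a)\in[1,H]\}$ and $X_a=\{i:v_i(a)=\widehat u_i\}$.

\begin{corollary}\label{cor:bounded}
Consider any cost-free environment and predictions $\widehat u_i\in[1,H]$.
\begin{enumerate}
\item[(a)] Let the numbers $0<\rho\leq\gamma\leq1$ satisfy $\gamma+\rho\ln\max\{\widehat u_i,H\rho/\gamma\}\leq1$ for all $i$. Then some DSIC auction has revenue at least
\begin{align*}
\frac1e\cdot\max_a\left\{\gamma\sum_{i\in X_a}v_i(a)+\rho\sum_{i\in N_a\setminus X_a}v_i(a)\right\}.
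\end{align*}
\item[(b)] Let $\rho:[1,H]\rightarrow[0,1]$ be non-increasing, with $\eta\rho(\eta)$ non-decreasing and
\begin{align*}
\rho(H/\widehat u_i)+\int_1^{\widehat u_i}\frac{\rho(z)}{z}\ud z+\int_1^{H/\widehat u_i}\frac{\rho(z)}{z}\ud z\leq1\qquad\mbox{for all }i.
\end{align*}
Then some DSIC auction has revenue at least $\frac1e\max_a\sum_{i\in N_a}\rho(\eta_i(a))\cdot v_i(a)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $R_i$ be zero below $1$ and constant from $H$ on. On $[1,H]$, set $R_i(t)=\max\{\rho t,\gamma\sigma_{\widehat u_i}(t)\}$ for (a), and $R_i(t)=t\,\rho(\max\{t/\widehat u_i,\widehat u_i/t\})$ for (b). In both cases, $R_i$ is a curve, and integrating piece by piece shows that $I(R_i)$ equals the left-hand side of the stated condition. Now apply Theorem~\ref{thm:lift}.
\end{proof}

\section{A single prediction for the whole market}\label{sec:sym}
If the seller has only a prediction of $\OPT$, her revenue target is not a sum over agents. In this section, environments are cost-free and $n\geq2$. A {\em target} is a function $f:[0,\infty)^n\rightarrow[0,\infty)$ that is non-decreasing in each coordinate. It is {\em attainable} in an environment if some DSIC auction always has revenue at least $\max_af(v_1(a),\dots,v_n(a))$. For a symmetric target, define
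\begin{align*}
\varphi(t,b)=f\left(t,b,\frac b2,\dots,\frac{b}{n-1}\right)\qquad\mbox{and}\qquad\kappa(f)=\sup_{b>0}\int_b^\infty\frac{\varphi(t,b)}{t^2}\ud t.
\end{align*}
This is the integral in (\ref{eq:I}) for one bidder whose competitors have harmonic values.

\begin{theorem}\label{thm:sym}
A symmetric target $f$ is attainable in every cost-free environment if $\kappa(f)\leq1/23$. It is attainable for digital goods only if $\kappa(f)\leq20/3$.
\end{theorem}

Thus every symmetric target attainable for digital goods is attainable, up to a universal constant, in every combinatorial auction.

\subsection{Proving the ``if'' part of Theorem~\ref{thm:sym}}
Let $t_i=\max_av_i(a)$, and let $\tau$ be the second largest of $t_1,\dots,t_n$. For $Q\subseteq N$ and $1\leq k\leq|Q|$, let $w_k(Q)$ be the largest number $w$ such that some outcome gives value at least $w$ to $k$ agents of $Q$. Let $M=\max_k(k-1)\,w_k(N)$.

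For a price $p$, let $\mathcal A_p$ be the auction that Theorem~\ref{thm:lift} gives for the curves $R_i=\sigma_p$. Its revenue is at least $\frac pe\max_a|\{i:v_i(a)\geq p\}|$. As a first step, we choose this price from the bids by the method of \citet{GH03} and \citet{HH13}.

\begin{lemma}\label{lem:consensus}
Every cost-free environment has a DSIC auction with revenue at least $(M+\tau)/22$.
\end{lemma}

\begin{proof}
In this proof, prices are integer powers of $2$. For $Q\subseteq N$, define
\begin{align*}
h_Q(p)=p\cdot\max\left\{0,\ \max_a|\{i\in Q:v_i(a)\geq p\}|-1\right\}.
\end{align*}
This is at most $np$ and vanishes for large $p$, so it has a maximum $h_Q^*$. Rounding each $w_k(N)$ down to a price shows that $h_N^*\geq M/2$.

Draw $\xi$ uniformly from $[0,1]$. If $h_Q^*>0$, let $T_Q$ be the largest number of the form $3^{j+\xi}$, with integer $j$, that is at most $h_Q^*$. Let $p_Q$ be the smallest price with $h_Q(p_Q)\geq T_Q$. If $h_Q^*=0$, let $p_Q=\infty$.

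Call agent $i$ {\em confirmed} if $p_{N\setminus\{i,j\}}$ is the same finite price for all $j\neq i$. Any two confirmed agents $i$ and $j$ have the same price, namely $p_{N\setminus\{i,j\}}$. If there are confirmed agents, simulate $\mathcal A_p$ on all bids at their price $p$, and keep the service and payments of the confirmed agents only. Otherwise serve nobody. An agent's bid affects neither whether she is confirmed nor her price, so this auction is DSIC.

We now bound its revenue $V$. Suppose that $h_N^*>0$, and write $T=T_N$ and $p=p_N$. If $Q$ misses two agents, then $h_N(p')-2p'\leq h_Q(p')\leq h_N(p')$ for every price $p'$. Hence, if $h_N(p)-2p\geq T$, we have $T_Q=T$ and $p_Q=p$ for all such $Q$. In that case all agents are confirmed, and the revenue is at least $T/e$.

Otherwise, $T\in(h_N(p)-2p,h_N(p)]$. Also $p\leq\tau$, because $h_N(p)>0$. So $T$ lies in the set $\bigcup_{p'\leq\tau}(h_N(p')-2p',h_N(p')]$, which does not depend on $\xi$ and has length at most $4\tau$. The variable $T$ has density $1/(z\ln3)$ on $(h_N^*/3,h_N^*]$. Therefore
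\begin{align*}
V\geq\frac{2h_N^*/3-4\tau}{e\ln3}\geq\frac{M-12\tau}{3e\ln3}.
\end{align*}
Since $3e\ln3<9$, we get $M+\tau\leq9V+13\tau$. This also holds if $h_N^*=0$, as then $M=0$.

Run the above auction with probability $9/22$. With probability $13/22$, sell the right to choose the outcome, and to be the only agent served, in a second-price auction. The latter has revenue $\tau$.
\end{proof}

We need a second auction for the case of one dominant agent. For each $i$, let
\begin{align*}
b_i=\max_k\,k\cdot w_k(N\setminus\{i\}),
\end{align*}
which does not depend on her bid. Let $R_i(t)=23\,\varphi(t,b_i)$ for $t>b_i$ and $R_i(t)=0$ otherwise. Then $I(R_i)\leq23\kappa(f)\leq1$. For $b_i=0$, this follows from $\varphi(t,0)\leq\varphi(t,b)$ by letting $b\rightarrow0$.

Draw a price $p_i\geq b_i$ as in Lemma~\ref{lem:mix}(a). If $t_i>b_i$ and $t_i\geq p_i$, serve agent $i$ with her favourite outcome at price $p_i$. At most one agent has $t_i>b_i$, because $b_i\geq t_j$ for all $j\neq i$. Each agent faces a price that is independent of her bid, and buys whenever this gives her positive utility and never when it gives her negative utility. So the auction is DSIC.

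We run this auction with probability $1/23$, and that of Lemma~\ref{lem:consensus} with probability $22/23$. Let $i$ be an agent with the largest $t_i$. In any outcome, the largest value is at most $t_i$. For $k\geq2$, the $k$-th largest value is at most $w_{k-1}(N\setminus\{i\})\leq b_i/(k-1)$. By symmetry and monotonicity,
\begin{align*}
\max_af(v_1(a),\dots,v_n(a))\leq\varphi(t_i,b_i).
\end{align*}
If $t_i>b_i$, the auction for a dominant agent contributes at least $R_i(t_i)/23=\varphi(t_i,b_i)$.

Now suppose that $t_i\leq b_i$. Monotonicity gives $\varphi(b,b)/b\leq\kappa(f)$ for all $b>0$, and hence also $\varphi(0,0)=0$. So $\varphi(t_i,b_i)\leq b_i/23$. Moreover, $k\,w_k(N\setminus\{i\})\leq(k-1)\,w_k(N)+\tau$ for each $k$, so $b_i\leq M+\tau$. The auction of Lemma~\ref{lem:consensus} contributes at least $(M+\tau)/23\geq\varphi(t_i,b_i)$, as required.

\subsection{Proving the ``only if'' part of Theorem~\ref{thm:sym}}
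Fix $b>0$ and let $m=n-1$. Draw values for the digital good independently, from $\ER[b,\infty]$ for agent $1$ and from $\ER[4b/m,\infty]$ for the others. By Lemma~\ref{lem:myerson}, any DSIC auction has average revenue at most $5b$.

For $k\leq m$, let $Y_k$ count the other agents whose value is at least $b/k$. If $4k\geq m$, then $Y_k=m\geq k$. Otherwise, $Y_k$ is binomial with mean $4k$, and
\begin{align*}
\Pr[Y_k<k]\leq4^k\,\E[4^{-Y_k}]\leq4^ke^{-3k}<5^{-k}.
\end{align*}
So, with probability at least $3/4$, we have $Y_k\geq k$ for all $k$. On this event, the target is at least $\varphi(t,b)$, where $t$ is the value of agent $1$. If $f$ is attainable, it follows that
\begin{align*}
5b\geq\frac34\cdot b\int_b^\infty\frac{\varphi(t,b)}{t^2}\ud t.
\end{align*}
Hence $\kappa(f)\leq20/3$, which proves Theorem~\ref{thm:sym}.

\subsection{An application of Theorem~\ref{thm:sym}}
Let $\widehat u>0$ be a prediction of $\OPT$, with error $\eta=\max\{\OPT/\widehat u,\widehat u/\OPT\}$. Let $L=\sum_{k=1}^{n-1}1/k$.

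\begin{corollary}\label{cor:welfare}
Let $\rho:[1,\infty)\rightarrow[0,1]$ be non-increasing, with $\eta\rho(\eta)$ non-decreasing, and let
\begin{align*}
\Lambda=L\cdot\rho(1)+\int_1^\infty\frac{\rho(z)}{z}\ud z.
\end{align*}
Every cost-free environment has a DSIC auction with revenue at least $\rho(\eta)\cdot\OPT$ if $\Lambda\leq1/92$, and only if $\Lambda\leq10$.
\end{corollary}

\begin{proof}
Let $R(t)=t\,\rho(\max\{t/\widehat u,\widehat u/t\})$, a curve with $I(R)=2\int_1^\infty\rho(z)z^{-1}\ud z$. Let $f$ apply $R$ to the sum of its arguments, so that $\varphi(t,b)=R(t+bL)$. This is at most $2bL\rho(1)$ for $t\leq bL$, and at most $R(2t)$ for $t\geq bL$. Hence $\kappa(f)\leq2L\rho(1)+2I(R)\leq4\Lambda$.

Letting $b\rightarrow0$ gives $\kappa(f)\geq I(R)$, and taking $b=\widehat u/L$ gives $\kappa(f)\geq R(\widehat u)/b=L\rho(1)$. Hence $\Lambda\leq\frac32\kappa(f)$. Now apply Theorem~\ref{thm:sym}.
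\end{proof}

So the number of agents and the tolerance for error enter the condition additively. For example, $\rho(\eta)$ can be a constant multiple of $L/(2L+\ln\eta)^2$. The revenue is then $\Omega(\OPT/\ln n)$ whenever the error is polynomial in $n$. The factor $\ln n$ is unavoidable here, while one prediction per agent removes it by Corollary~\ref{cor:error}.

\section{Limits of lifting}\label{sec:limits}

\subsection{Arbitrary curves lose a constant factor}
We first show that the exact statement in Theorem~\ref{thm:lift} cannot hold for all curves.

\begin{theorem}\label{thm:constant}
Let $\alpha>1-1/e$. There is a cost-free combinatorial auction with additive valuations in which the curves $\alpha\sigma_1,\dots,\alpha\sigma_1$ are not attainable.
\end{theorem}

\begin{proof}
Fix $\delta>0$. Each agent $i$ has a personal item, which only she values, at $z_i\in[1/e,1]$. There are also $D=\lceil n(1-2/e+2\delta)/\delta\rceil$ common items, each worth $\delta$ to every agent. Draw the $z_i$ independently from $\ER[1/e,1]$, which has mean $2/e$.

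Agent $i$ reaches value $1$ with her personal item and at most $(1-z_i)/\delta+1$ common items. By the law of large numbers, all agents can reach value $1$ together with probability $1-o(1)$ as $n\rightarrow\infty$. So attainability requires average revenue at least $(1-o(1))\alpha n$.

Fix the values of the agents other than $i$. Apply Lemma~\ref{lem:myerson} with $x$ the probability that $i$ receives her personal item, and $p$ her expected payment minus the expected value of her common items. The average of $p$ is at most $1/e$. Summing over agents, the average revenue is at most $n/e+D\delta\leq n(1-1/e+2\delta)+\delta$. This is a contradiction for small $\delta$ and large $n$.
\end{proof}

\subsection{Affine maximizers lose a logarithmic factor}
Call a deterministic auction {\em VCG-like} if it has the following form. It has fixed multipliers $\alpha_i\geq0$ and offsets $\beta(a,S)\in\mathbb R\cup\{-\infty\}$. It selects a pair maximizing $\beta(a,S)+\sum_{i\in S}\alpha_iv_i(a)$, breaking ties by a fixed order. It then implements $a$ and serves a subset of $S$, which may depend on the bids in any way. This allows reserve prices, restricted ranges, and entry fees that are computed from the other bids and applied after the selection.

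\begin{theorem}\label{thm:affine}
For infinitely many $n$, there is a cost-free environment with the following property. Every distribution over DSIC VCG-like auctions has revenue $O(\sqrt n/\ln n)$ on some profile in which $\sqrt n$ agents have value exactly $1$ for the same outcome.
\end{theorem}

On these profiles, Theorem~\ref{thm:lift} with $R_i=\sigma_1$ gives revenue at least $\sqrt n/e$.

\begin{proof}
Let $h\geq8$ be an integer, $n=h^4$, and $\delta=2/\ln h$. There are $h^2$ groups of $h^2$ agents, and one outcome per group. Agent $i$ has value $\theta_i$ for the outcome of her group and zero for the others. Choose a group $g^*$ uniformly at random and set $\theta_i=1$ for its members. Draw all other values independently from $\ER[\delta,h]$, whose mean is at least $2$. It suffices to bound the average revenue of one deterministic DSIC VCG-like auction.

For each group $g$, let $(g,S_g)$ be the pair with outcome $g$ that the auction ranks highest when all $\theta_i$ equal $1$. Order the groups as the auction then ranks these pairs. Suppose that $g$ precedes $g^*$. If $\sum_{i\in S_g\cap g}\alpha_i\theta_i\geq\sum_{i\in S_g\cap g}\alpha_i$, then outcome $g^*$ is not selected. This event has probability at least $1/h$: it is certain if the multipliers involved are all zero, and otherwise the weighted average of the $\theta_i$ is at most $h$ and has mean at least $2$. These events are independent across groups. So outcome $g^*$ is selected with probability at most
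\begin{align*}
\frac1{h^2}\sum_{j\geq0}\left(1-\frac1h\right)^j=\frac1h,
\end{align*}
and group $g^*$ pays at most $h$ on average.

By Lemma~\ref{lem:myerson}, an agent outside $g^*$ pays on average at most $h$ times the probability that she has value $h$ and is served with her group's outcome. Together, these agents pay at most $h\cdot\E[\max_{g\neq g^*}Z_g]$, where $Z_g$ counts the members of $g$ with value $h$. We have $\E[2^{Z_g}]=(1+\delta/h)^{h^2}\leq e^{\delta h}$. By Jensen's inequality, $\E[\max_{g\neq g^*}Z_g]\leq\log_2(h^2e^{\delta h})$. The average revenue is therefore $O(h\ln h+\delta h^2)=O(h^2/\ln h)$.
\end{proof}

\subsection{Arbitrary monotone targets do not lift}
One might hope to merge Theorems~\ref{thm:lift} and~\ref{thm:sym} into a statement about all targets. This is not possible.

\begin{theorem}\label{thm:general}
For every $\epsilon>0$, there is a target $f$ that is attainable for digital goods, such that $\epsilon f$ is not attainable in some cost-free environment.
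\end{theorem}

\begin{proof}
Let $h$ be a large integer. There are $2h$ {\em main} agents, and one {\em signal} agent for each price vector $p\in\{1,\dots,h\}^{2h}$. For a vector $\theta$ of values, let $\mathcal P$ be the set of price vectors whose signal agent has value at least $1$. Let $r(p)=\sum_i\sigma_{p_i}(\theta_i)$, where the sum is over the main agents. Define
\begin{align*}
f(\theta)=\frac1e\cdot\max\left\{0,\ \max_{p\in\mathcal P}r(p)-h\ln h\right\},
\end{align*}
with $f(\theta)=0$ if $\mathcal P$ is empty. This function is non-decreasing.

For digital goods, offer price $1$ to each signal agent. For the main agents, use exponential weights~\citep{MT07}. If $\mathcal P\neq\emptyset$, offer main agent $i$ the price $p_i$, where $p\in\mathcal P$ is drawn with probability proportional to $\exp((r(p)-\sigma_{p_i}(\theta_i))/h)$. This distribution does not depend on $\theta_i$, so the auction is DSIC. It gives each $p$ probability at least $\mu(p)/e$, where $\mu(p)$ is proportional to $\exp(r(p)/h)$. The entropy of $\mu$ is at most $\ln|\mathcal P|$, so $\E_\mu[r]\geq\max_{\mathcal P}r-h\ln|\mathcal P|$. The revenue is therefore at least
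\begin{align*}
|\mathcal P|+\frac1e\left(\max_{\mathcal P}r-h\ln|\mathcal P|\right)\geq\frac1e\left(\max_{\mathcal P}r-h\ln h\right),
\end{align*}
because $h\ln(|\mathcal P|/h)\leq|\mathcal P|$. Thus $f$ is attainable.

Now consider an environment with one outcome per price vector. The signal agent of $p$ has value $1$ for outcome $p$ and zero for the others. Main agent $i$ has the same value $\theta_i$ for all outcomes, drawn independently from $\ER[1,h]$. The signal agents pay at most $1$ in total. By Lemma~\ref{lem:myerson}, the average revenue is at most $2h+1$. However, $\E[\lfloor\theta_i\rfloor]=\sum_{j=1}^h1/j\geq\ln h$. So the target at the outcome $p=(\lfloor\theta_i\rfloor)_i$ averages at least $(h\ln h)/e$. The ratio between the two tends to zero as $h$ grows.
\end{proof}

\section{Conclusion}
We have shown that the condition for selling one item to one bidder exactly characterizes the log-scale convex revenue guarantees that hold in all environments, with arbitrary valuations and production costs. For other curves, our result is not tight: the best factor lies between $1/e$ and $1-1/e$, and we leave its value open. Our characterization of symmetric targets also holds only up to a constant.

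The product auction needs at most $n+1$ score maximizations. Without costs, these are welfare maximizations for transformed valuations. They are matching problems for unit-demand agents but, as with VCG, are hard in general. The auction is truthful in expectation, and we do not know whether a distribution over deterministic truthful auctions can match it within a constant factor. Finally, it would be interesting to obtain a guarantee like (\ref{eq:example}) when each prediction is an entire valuation, so that the curves depend on the outcome.

\end{document}
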